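\documentclass[a4paper]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IQ}{\mathbb{Q}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[The Hegselmann-Krause Dynamics on Renewal Processes]{A Complete Criterion for the Convergence of the Hegselmann-Krause Dynamics on Renewal Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Introduction}

This note determines exactly when the Hegselmann-Krause (HK) dynamics converges on the infinite line if the initial gaps between consecutive agents are independent with a common law~$\nu$.
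The influence radius is~$1$, and $\nu$ is any law on $[0,\infty[$ other than the point mass at~$0$.
The answer depends only on the position of $\nu$ with respect to the \emph{bands}
$$B_k=\left]\frac1{k+1},\frac1k\right],\qquad k\ge1\,.$$
\begin{enumerate}[(i)]
\item If $\nu$ is not carried by a single band, then almost surely the system breaks into finite pieces, and every agent freezes in finite time.
\item If $\nu$ is carried by a single band, then the influence graph never changes. Unless $\nu$ is a point mass, almost surely no agent converges: positions fluctuate on the scale $t^{1/4}$.
\end{enumerate}
For instance, gaps that are uniform on $[0.0999,0.1001]$ lead to isolated clusters, whereas gaps that are uniform on the much wider interval $[0.091,0.0999]$ never do.

Periodic configurations on the line are HK systems on the circle.
Their convergence was established by Hegarty, Martinsson, and Wedin~\cite{HMW}, and Charron-Bost, F\"ugger, and Nowak~\cite{CFN} give a proof in three steps: (1) the kinetic energy $K_2$ is finite, (2) the influence graph stabilizes, and (3) $K_1$ is finite.
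Define the $s$-kinetic energy of one agent by
$$K_s=\sum_{t\in\IN}|x_0(t+1)-x_0(t)|^s\,.$$
Our result shows that, agent by agent, the first two statements hold for every renewal process, and that the third one fails precisely for the nondegenerate laws in~(ii).
For these laws, $\IE K_s$ is finite if and only if $s>4/3$.

The HK dynamics on renewal processes was studied by Dey, Etesami, and Gopalan~\cite{DEG} in connection with the 2R conjecture of Blondel, Hendrickx, and Tsitsiklis~\cite{BHT07}.
Their proof that a limit exists uses the finiteness of the initial connected components, and so requires $\nu(]1,\infty[)>0$.
Case~(ii), which we treat in Section~\ref{sec:band}, shows that some hypothesis is needed.
In particular, the uniform laws on the $B_k$ never produce a cluster, so Theorem~3.2 and Conjecture~2 of~\cite{DEG} cannot hold for all the renewal processes for which they are stated.
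The dynamics is linear in this case, and the exponent $1/4$ is the familiar one for averaging interface models (see~\cite{FF}).

The main work is in case~(i), where a connected system must be shown to disconnect.
The linear instability of the uniform density is known for the mean-field equation in continuous time~\cite{GPY,WLEC}, but it does not give a cut, because a single agent left behind can keep two clusters connected.
Hegarty and Wedin~\cite{HW} left open whether a long finite chain of equally spaced agents disconnects for every spacing.
In Section~\ref{sec:collapse} we take \emph{any} two gaps from different bands, and we build from them a periodic configuration in which each period collapses exactly to a point.
In Section~\ref{sec:gaps} we show that a finite piece of it forces a cut whatever surrounds it, even after small perturbations.
This reverses the unrolling argument of~\cite{CFN}, and it uses the nonnegative gap matrices of~\cite{HMW,CFN}.
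The criterion follows in Section~\ref{sec:conv}, along with the exact fragmentation threshold for an infinite lattice perturbed by independent atomless noise whose support is an interval.

Section~\ref{sec:poisson} gives a quantitative version of the collapse for $n$ independent uniform agents in $[0,L]$.
With high probability, their initial graph is connected once $n\ge(1+\varepsilon)L\log L$.
We prove that they still freeze into $L^{1-o(1)}$ clusters when $n/L\to\infty$ and $n\le L(\log L)^{1.9}$.
We do not determine the distance between the final clusters, and we do not settle the deterministic question of~\cite{HW}.

\subsection*{Notation}
\subsubsection*{Configurations}
A \emph{configuration} is a nondecreasing sequence $x=(x_i)_{i\in\IZ}$ of reals with $x_i\to\pm\infty$ as $i\to\pm\infty$.
Its \emph{gaps} are the numbers $g_i=x_{i+1}-x_i$.
We write $[k]=\{1,\dots,k\}$ and $y_+=\max(y,0)$.
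For $\ell\le r$, let $\avg[\ell,r]$ be the average of $x_\ell,\dots,x_r$.
Since $x$ is nondecreasing,
\begin{equation}\label{eq:mono}
\ell\le\ell'\ \text{ and }\ r\le r'\quad\Longrightarrow\quad\avg[\ell,r]\le\avg[\ell',r']\,.
\end{equation}

\subsubsection*{The HK dynamics on the infinite line}
The neighbors of agent~$i$ at time~$t$ are the agents $j$ with $|x_j(t)-x_i(t)|\le1$.
They form an interval of integers $\{\ell_i(t),\dots,r_i(t)\}$, and $x_i(t+1)$ is the average of their positions at time~$t$.
Both $\ell_i(t)$ and $r_i(t)$ are nondecreasing in~$i$, so the order of the agents is preserved.

No agent moves by more than~$1$ in one step.
Hence the content of an interval at time $t+1$ is determined by the content at time~$t$ of the same interval enlarged by~$2$ on each side.
It follows that $x_i(t)$ depends only on the agents that start within distance $3t$ of~$x_i(0)$.
We call this property \emph{locality}.

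A \emph{cut} is a gap larger than~$1$.
A cut never shrinks, and the agents between two cuts evolve as a finite HK system.
We use the following theorem of Bhattacharyya, Braverman, Chazelle, and Nguyen~\cite{BBCN}: an HK system of $N$ agents on the line stops moving after $O(N^3)$ steps.
It then consists of \emph{clusters} of coinciding agents, at mutual distances larger than~$1$.

\section{Constant influence graphs}\label{sec:band}

Suppose that all the initial gaps lie in $B_k$.
Any $k$ of them add up to at most~$1$, and any $k+1$ of them to more than~$1$.
So $\ell_i=i-k$ and $r_i=i+k$, and the next value of $g_i$ is the average of $g_{i-k},\dots,g_{i+k}$, which is again in~$B_k$.
By induction, the influence graph is constant.

Let $S_t$ be the random walk started at~$0$ with uniform steps in $\{-k,\dots,k\}$.
The steps have variance $D=k(k+1)/3$.
We obtain $x_i(t)=\sum_l\IP(S_t=l)\,x_{i+l}(0)$, and therefore
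\begin{equation}\label{eq:linear}
g_i(t)=\sum_{l\in\IZ}\IP(S_t=l)\,g_{i+l}(0)\,,\qquad
x_0(t)-x_0(0)=\sum_{l\ge0}\IP(S_t>l)\,\big(g_l(0)-g_{-l-1}(0)\big)\,.
\end{equation}

\begin{prop}\label{prop:band}
Let the initial gaps be independent with a common law carried by $B_k$, of mean $\bar g$ and variance $\sigma^2>0$.
\begin{enumerate}[(a)]
\item Almost surely, $g_i(t)\to\bar g$ for every~$i$.
\item The variable $t^{-1/4}(x_0(t)-x_0(0))$ converges in law to a centered Gaussian of variance $(\sqrt2-1)\,\sigma^2\sqrt{D/\pi}$.
Almost surely, $\limsup x_i(t)=+\infty$ and $\liminf x_i(t)=-\infty$ for every~$i$.
\item For $s>0$, $\IE K_s$ is finite if and only if $s>4/3$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) We have $\sum_l\IP(S_t=l)^2=O(t^{-1/2})$.
By Hoeffding's inequality, $\IP(|g_i(t)-\bar g|>\varepsilon)\le2\exp(-c\,\varepsilon^2\sqrt t)$ for some $c>0$, and this is summable in~$t$.

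(b) Let $S'$ be an independent copy of $S$, and let $Z,Z'$ be independent standard Gaussians.
By~\eqref{eq:linear}, the variance of $x_0(t)-x_0(0)$ is
$$2\sigma^2\,\IE\min(S_t,S'_t)_+\ \sim\ 2\sigma^2\sqrt{Dt}\ \IE\min(Z,Z')_+=2\sigma^2\sqrt{Dt}\ \frac{\sqrt2-1}{2\sqrt\pi}\,.$$
The terms of the second sum in~\eqref{eq:linear} are independent, centered, and uniformly bounded, so Lindeberg's theorem gives the Gaussian limit.
In particular, $\limsup t^{-1/4}(x_0(t)-x_0(0))\ge1$ with positive probability.
This event is unaffected by a change of finitely many gaps, so it has probability~$1$.
The lower limit is symmetric, and $|x_i(t)-x_0(t)|\le|i|$ extends the conclusion to all agents.

(c) The velocity $v(t)=x_0(t+1)-x_0(t)$ is a linear combination of the variables $g_l(0)-\bar g$.
Let $\varphi$ be the characteristic function of~$S_1$.
By Parseval's identity,
$$\IE\,v(t)^2=\frac{\sigma^2}{2\pi}\int_{-\pi}^{\pi}\varphi(\theta)^{2t}\,\frac{(1-\varphi(\theta))^2}{|1-e^{\mathrm i\theta}|^2}\,d\theta\,.$$
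This is $\Theta(t^{-3/2})$, because $|\varphi(\theta)|<1$ for $0<|\theta|\le\pi$ and $1-\varphi(\theta)\sim D\theta^2/2$ at~$0$.
By Hoeffding's inequality, the variables $t^{3/4}v(t)$ have uniformly Gaussian tails.
Together with the Paley-Zygmund inequality, this gives $\IE|v(t)|^s=\Theta(t^{-3s/4})$.
\end{proof}

\section{Collapse of symmetric periodic configurations}\label{sec:collapse}

Let $k\ge1$ and $p>0$.
We say that a configuration is \emph{$(k,p)$-symmetric} if, for all~$i$,
$$x_{1-i}=-x_i\quad\text{ and }\quad x_{i+2k}=x_i+p\,.$$
It is the unrolling of a symmetric arrangement of $2k$ agents on a circle of perimeter~$p$, and it is determined by $0\le x_1\le\dots\le x_k\le p/2$.
The dynamics on the line preserves this symmetry.

Each agent $j\in[k]$ has a left mirror image $1-j$ at position $-x_j$, and a right mirror image $2k+1-j$ at position $p-x_j$.
Pairing the agents $1,\dots,j$ with their left images and the agents $j+1,\dots,k$ with their right images, we get
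\begin{equation}\label{eq:period}
x_{1-j}+\dots+x_{2k-j}=(k-j)\,p\,.
\end{equation}
If $p$ is close to~$2$, then each agent sees about one period.
So~\eqref{eq:period} lets us bound its next position by counting alone.

\begin{prop}\label{prop:collapse}
Suppose that
\begin{equation}\label{eq:p}
p>2-\frac2{k+2}\quad\text{ and }\quad(k-1)\,p\le2k\,,
\end{equation}
and let $x(0)$ be a $(k,p)$-symmetric configuration such that, for every $i\in[k]$,
\begin{equation}\label{eq:start}
x_i(0)+x_{k+1-i}(0)\le1\quad\text{ and }\quad x_i(0)+x_{k+1-i}(0)<p-1\,.
\end{equation}
Then $x_1=\dots=x_k=0$ at time $t_k=3+\lceil\log_2k\rceil$.
In particular, $g_k(t_k)=p$ is a cut.
\end{prop}

\begin{proof}
Let $h=p/(2k)$.
Call a pair $(i,j)\in[k]^2$ \emph{inner} at time~$t$ if
$$x_i(t)+x_j(t)\le1\quad\text{ and }\quad x_i(t)+x_j(t)<p-1\,.$$
This says that $i$ sees the left image of~$j$ but not its right image, i.e., $\ell_i\le1-j$ and $r_i\le2k-j$.
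From~\eqref{eq:mono} and~\eqref{eq:period} we obtain
\begin{equation}\label{eq:rule}
(i,j)\text{ is inner at time }t\quad\Longrightarrow\quad x_i(t+1)\le(k-j)\,h\,.
\end{equation}
Moreover~\eqref{eq:p} gives $(k-1)h\le1<(k+1)h$, and the last inequality is equivalent to $(k-1)h<p-1$.
Hence
\begin{equation}\label{eq:test}
x_i(t)+x_j(t)\le(k-1)\,h\quad\Longrightarrow\quad(i,j)\text{ is inner at time }t\,.
\end{equation}
By~\eqref{eq:start} and~\eqref{eq:rule}, we have $x_i(1)\le(i-1)h$ for all $i\in[k]$.
This settles the case $k=1$, so let $k\ge2$.

\begin{claim}
Every pair $(i,j)\in[k]^2$ with $i+j=k+2$ is inner at time~$2$.
\end{claim}

To see this, put $\Sigma=x_i(1)+x_j(1)$ and $\Sigma'=x_i(2)+x_j(2)$.
We have $i,j\ge2$ and $\Sigma\le kh=p/2$.
By~\eqref{eq:test}, the pair $(i,j-1)$ is inner at time~$1$, so
$$\ell_i(1)\le2-j\quad\text{ and }\quad r_i(1)\le2k+1-j\,.$$
The same holds with $i$ and $j$ exchanged.
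There are three cases.
\begin{enumerate}
\item The pair $(i,j)$ is inner at time~$1$.
Then $\Sigma'\le(k-2)h$ by~\eqref{eq:rule}, and~\eqref{eq:test} applies.

\item We have $\Sigma>1$.
Then $p-\Sigma\ge\Sigma>1$, so $r_i(1)\le2k-j$.
Comparing with the average over $\{2-j,\dots,2k-j\}$ gives
$$x_i(2)\le\frac{(k-j)p+x_j(1)}{2k-1}\,.$$
We add the corresponding bound on $x_j(2)$ and find
$$\Sigma'\le\frac{(k-2)p+\Sigma}{2k-1}\le\frac{2k-3}{2k-1}\cdot\frac p2\le\frac{k-1}{k}\cdot\frac p2=(k-1)h\,.$$
Again~\eqref{eq:test} applies.

\item We have $p-1\le\Sigma\le1$.
Then $\ell_i(1)\le1-j$.
Comparing with the average over $\{1-j,\dots,2k+1-j\}$ gives
$$x_i(2)\le\frac{(k-j)p+p-x_j(1)}{2k+1}\,.$$
Therefore
$$\Sigma'\le\frac{kp-\Sigma}{2k+1}\le\frac{(k-1)p+1}{2k+1}<p-1\le1\,,$$
where the strict inequality is equivalent to the first condition in~\eqref{eq:p}.
\end{enumerate}
This proves the claim.

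By the claim and~\eqref{eq:rule}, the following property holds at time~$3$ with $d=2$:
\begin{equation}\label{eq:shift}
x_i\le(i-d)_+\,h\quad\text{ for all }i\in[k]\,.
\end{equation}
Suppose that it holds at time~$t$ for some $d$ with $2\le d\le k$, and let $d'=\min(2d-1,k)$.
For $d'\le i\le k$, the index $j=k+d'-i$ also lies between $d'$ and~$k$, and
$$x_i(t)+x_j(t)\le(k+d'-2d)\,h\le(k-1)\,h\,.$$
Thus $x_i(t+1)\le(i-d')h$ by~\eqref{eq:test} and~\eqref{eq:rule}.
For $i<d'$ we have $x_i(t+1)\le x_{d'}(t+1)\le0$.
So~\eqref{eq:shift} holds with $d'$ at time $t+1$.
The quantity $d-1$ doubles at each step until $d=k$, which happens by time~$t_k$.
\end{proof}

We now realize the hypotheses of Proposition~\ref{prop:collapse} with two prescribed gaps.

\begin{prop}\label{prop:word}
Let $0\le a<b\le1$, and suppose that no band contains both $a$ and~$b$.
Then for some $k$ and $p$ there is a $(k,p)$-symmetric configuration that satisfies~\eqref{eq:p} and~\eqref{eq:start}, and whose gaps all belong to $\{a,b\}$.
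\end{prop}

\begin{proof}
Given integers $1\le m\le k$, let
$$\Lambda=(m-1)a+(k-m)b\quad\text{ and }\quad p=2\Lambda+a+b\,.$$
Put $x_1=a/2$, and let the gaps $g_1,\dots,g_{k-1}$ consist of $m-1$ copies of~$a$ followed by $k-m$ copies of~$b$.
The $(k,p)$-symmetric extension has $g_0=a$ and $g_k=b$.
Since $g_1\le\dots\le g_{k-1}$, we have $x_i+x_{k+1-i}\le x_1+x_k=\Lambda+a$.
Hence~\eqref{eq:start} holds as soon as $\Lambda+a\le1<\Lambda+b$, that is,
\begin{equation}\label{eq:word}
2-(b-a)<p\le2+(b-a)\,.
\end{equation}
It remains to choose $k$ and $m$ so that~\eqref{eq:p} and~\eqref{eq:word} hold.
\begin{enumerate}
\item Suppose that $0<3a\le b$.
Let $k=m$ be the least positive integer such that $p=(2k-1)a+b>2$.
Since $a+b\le2$, we have $k\ge2$ and $p\le2+2a\le2+(b-a)$, which gives~\eqref{eq:word}.
Then $ka=\Lambda+a\le1$, so $2<p\le2+2/k$, which gives~\eqref{eq:p}.

\item Suppose that $a=0$ or $b<3a$.
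Let $k\ge2$ be defined by $b\in B_{k-1}$.
The hypothesis gives $ka\le1<kb$.
Let $m$ be the least integer with $ma+(k-m)b\le1$.
Then $1\le m\le k$, and~\eqref{eq:word} holds.
As $b\le1/(k-1)$, the second condition in~\eqref{eq:p} follows.

We check the first one.
If $m=1$, which is the case when $a=0$, then
$$p\ge(2k-1)b>2-\frac1k\ge2-\frac2{k+2}\,.$$
So let $m\ge2$ and $b<3a$.
If $k\ge3$, then
$$2-p<b-a<\frac{2}{3(k-1)}\le\frac2{k+2}\,.$$
If $k=m=2$, then $1<a+b<4a$, and so $p=(a+b)+2a>3/2$.\qedhere
\end{enumerate}
\end{proof}

\section{Perturbations of the gaps}\label{sec:gaps}

A random sequence of gaps generally contains the pattern of Proposition~\ref{prop:word} only approximately.
This matters, because the dynamics is discontinuous when two agents are at distance exactly~$1$.
We call such a pair a \emph{tie}.
To control ties we use the following fact, which appears for the circle in~\cite{HMW,CFN}.

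\begin{lem}\label{lem:nonneg}
For $i<j$ and $t\in\IN$, we have a finite expansion
\begin{equation}\label{eq:weights}
x_j(t)-x_i(t)=\sum_l w_l\,g_l(0)\,,
\end{equation}
where the $w_l$ are nonnegative rationals that depend only on $i$, $j$, $t$, and the influence graphs before time~$t$.
\end{lem}

\begin{proof}
Let $\pi_i(l)$ be the proportion of the neighbors of~$i$ at time~$t$ whose index exceeds~$l$.
Summation by parts gives $g_i(t+1)=\sum_l(\pi_{i+1}(l)-\pi_i(l))\,g_l(t)$.
The coefficients are nonnegative because $\ell_i\le\ell_{i+1}$ and $r_i\le r_{i+1}$.
The lemma follows by induction on~$t$.
\end{proof}

Let $z$ be a configuration that satisfies the hypotheses of Proposition~\ref{prop:collapse}.
We call an index $l$ \emph{rigid} if $w_l>0$ in the expansion~\eqref{eq:weights} of some tie of $z(t)$ with $t<t_k$.
Let $M_k=2k(3t_k+2)$.

\begin{prop}\label{prop:robust}
There is $\varepsilon>0$ with the following property.
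Let $x$ be a configuration whose gaps of index $|l|\le M_k$ are within $\varepsilon$ of those of~$z$, with equality if $l$ is rigid.
Then $x(t_k)$ has a cut between agents $k$ and $k+1$.
\end{prop}

\begin{proof}
The period of $z$ exceeds~$1$.
So for small $\varepsilon$, the agents of~$x$ with index $|i|>M_k$ start at a distance larger than $3t_k$ from agents $k$ and $k+1$.
By locality, we may assume that the gaps of $x$ and $z$ agree for $|l|>M_k$.
After a translation, $\sup_i|x_i-z_i|\le(M_k+1)\varepsilon$.

By periodicity, there is $\delta>0$ such that every distance between two agents of $z(t)$, $t\le t_k$, either equals~$1$ or differs from~$1$ by at least~$\delta$.
Choose $\varepsilon$ with $2(M_k+1)\varepsilon<\delta$.

Suppose that the two systems have the same influence graphs before some time $t\le t_k$.
Averaging does not increase the supremum norm, so corresponding distances in $x(t)$ and $z(t)$ differ by less than~$\delta$.
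If $t<t_k$, then Lemma~\ref{lem:nonneg} shows that every tie of $z(t)$ is a tie of~$x(t)$.
So the graphs also agree at time~$t$.
By induction, the bound on distances holds at time~$t_k$, and the cut of $z(t_k)$ is a cut of~$x(t_k)$.
\end{proof}

\begin{prop}\label{prop:event}
Let the initial gaps be independent with law $\nu\ne\delta_0$.
Suppose that $\nu$ is carried by $[0,1]$ but not by a single band.
Then for some $k$ there is an event of positive probability, depending only on the initial gaps of index $|l|\le M_k$, on which $g_k(t_k)>1$.
\end{prop}

\begin{proof}
At least two of the sets $\{0\},B_1,B_2,\dots$ have positive mass.
We pick one point in each of two such sets, and call these points $a<b$.
If the set contains an atom of~$\nu$, we pick an atom.
Otherwise the set contains uncountably many points of the support of~$\nu$; we pick one of them and call it \emph{free}.
Making the free choices last, and avoiding a countable set each time, we can ensure that no relation $\alpha a+\beta b=1$ with $\alpha,\beta\in\IQ$ gives a nonzero coefficient to a free point.

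Let $z$ be given by Proposition~\ref{prop:word}.
The expansion~\eqref{eq:weights} of a tie is such a relation, where $\alpha$ and $\beta$ are the sums of the $w_l$ over the gaps equal to $a$ and to~$b$, respectively.
Since the $w_l$ are nonnegative, they vanish on all the gaps whose value is free.
So the gap of $z$ at each rigid index is an atom of~$\nu$, and all its other gaps lie in the support.
The hypothesis of Proposition~\ref{prop:robust} thus holds with positive probability.
\end{proof}

\section{Convergence of the HK dynamics on the infinite line}\label{sec:conv}

The criterion now follows from Propositions~\ref{prop:band} and~\ref{prop:event}.

\begin{thm}\label{thm:main}
Consider the HK dynamics on the infinite line with independent initial gaps of law $\nu\ne\delta_0$.
\begin{enumerate}[(i)]
\item Suppose that $\nu(B_k)<1$ for every $k\ge1$.
Then almost surely every agent stops in a finite cluster.
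The size $N$ of the final cluster of agent~$0$ and the time $\tau$ at which this agent stops satisfy
$$\IP(N>n)\le Ce^{-cn}\quad\text{ and }\quad\IP(\tau>t)\le Ce^{-ct^{1/3}}\,,$$
where $C,c>0$ depend only on~$\nu$.
In particular, $\IE K_s<\infty$ for all $s>0$.
\item Suppose that $\nu(B_k)=1$ for some $k\ge1$.
Then almost surely the influence graph is constant and connected, and all gaps converge to the mean of~$\nu$.
If $\nu$ is a point mass, no agent moves.
Otherwise, almost surely no agent converges, and $\IE K_s<\infty$ if and only if $s>4/3$.
\end{enumerate}
\end{thm}

\begin{proof}
Part~(ii) was proved in Section~\ref{sec:band}.

For~(i), we claim that there are an integer $M$ and a time~$t_0$ such that some event of positive probability on $M$ consecutive initial gaps forces one of them to be a cut at time~$t_0$.
If $\nu(]1,\infty[)>0$, we take $M=1$ and $t_0=0$.
Otherwise this is Proposition~\ref{prop:event}.

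Divide the gaps into consecutive blocks of length~$M$.
The corresponding events are independent and equally likely.
So agent~$0$ lies between two cuts at time~$t_0$, and the number $N'$ of agents between the nearest ones has an exponential tail.
We conclude with $N\le N'$, $\tau\le t_0+O(N'^3)$, and $K_s\le\tau$.
\end{proof}

In both cases the neighborhood of each agent is eventually constant, $K_2$ is finite, and all gaps converge.
Thus the configuration seen from agent~$0$ has an almost sure limit for every renewal process.
The same dichotomy appears on large circles.

\begin{cor}
Place $n$ agents on a circle with independent gaps of law $\nu\ne\delta_0$, the perimeter being the sum of the gaps.
The following holds with probability tending to~$1$ as $n\to\infty$.
In case~(i), the system freezes within $O(\log^3n)$ steps into clusters of $O(\log n)$ agents.
In case~(ii), it is never cut, and it converges to $n$ equally spaced agents.
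\end{cor}

\begin{proof}
With probability tending to~$1$ the perimeter exceeds~$2$, and then the unrolled system follows the dynamics on the line.
In case~(i), with probability tending to~$1$, the longest run of blocks on which the above event fails has length $O(\log n)$.
In case~(ii), the gaps are averaged by an irreducible aperiodic random walk on $\IZ/n\IZ$.
So they become equal exponentially fast, and the velocities are summable.
\end{proof}

We may also perturb the positions of equally spaced agents instead of their gaps.
The threshold is again exact: the system fragments as soon as the noise can alter the initial influence graph.

\begin{thm}\label{thm:lattice}
Let $0<h\le1$ and $\Delta=\min_{k\ge1}|kh-1|$.
Let agent $i\in\IZ$ start at $ih+\xi_i$, where the $\xi_i$ are independent with a common atomless law of support $[-w/2,w/2]$.
If $w\le\Delta$, then almost surely there is never a cut and agent~$i$ converges to $ih+\IE\xi_0$.
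If $w>\Delta$, then almost surely every agent stops in a finite cluster.
\end{thm}

\begin{proof}
Note that $\Delta\le h/2$.
Let $w\le\Delta$.
As long as all the deviations $x_i(t)-ih$ lie in $]-w/2,w/2[$, each agent has $\lfloor1/h\rfloor$ neighbors on each side.
The deviations are then averaged, so they stay in this interval forever.
They converge to $\IE\xi_0$ by the argument of Proposition~\ref{prop:band}(a).

Now let $w>\Delta$.
Choose $k\ge1$ with $k-\frac12\le1/h<k+\frac12$.
Then $|kh-1|=\Delta$, and $p=2kh$ satisfies~\eqref{eq:p} with strict inequalities.
Fix $u$ with $\Delta<u<\min(w,h)$, and let $z$ be the $(k,p)$-symmetric configuration with $z_i=(i-\frac12)h-u/2$ for $i\in[k]$.
Since $z_i+z_{k+1-i}=kh-u$, it satisfies~\eqref{eq:start} with strict inequalities.

For $\lambda$ close to~$1$, the configuration $\lambda z$ therefore satisfies the hypotheses of Proposition~\ref{prop:collapse}.
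We take $1/\lambda\notin\IQ h+\IQ u$, so that $\lambda z$ never has a tie.
Fix $M>M_k+w/h+2$, and take $\lambda$ so close to~$1$ that $|\lambda z_i-(i-\frac12)h|<w/2$ for $|i|\le M$.
For every $\varepsilon>0$, with positive probability each agent $|i|\le M$ starts within $\varepsilon/2$ of $\lambda z_i+h/2$.
For small $\varepsilon$, the agents $|i|\le M_k+1$ are then in increasing order, and by the choice of~$M$ no other agent lies between them.
So Proposition~\ref{prop:robust} forces a cut.
We conclude with independent blocks, as in Theorem~\ref{thm:main}.
\end{proof}

\section{A quantitative collapse for uniform agents}\label{sec:poisson}

A Poisson process of large intensity~$\rho$ has cuts from the start, but they are at distance $e^{(1-o(1))\rho}$ from each other.
We show that the dynamics creates cuts far more often.

We use the continuous description of Blondel, Hendrickx, and Tsitsiklis~\cite{BHT09}.
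A \emph{profile} is a nondecreasing function $X:\IR\to\IR$ that is unbounded above and below.
We let $\Phi X(\alpha)$ be the average of $X$ over the interval $\{\beta:|X(\beta)-X(\alpha)|\le1\}$.
For an integer $q\ge1$, a configuration gives the profile $X(\alpha)=x_{\lceil q\alpha\rceil}$, on which $\Phi$ acts as the HK dynamics.

The analogue of the bound~\eqref{eq:shift} is the profile $Y_u$, $0<u\le1$, defined by
$$Y_u(\alpha)=\sgn(\alpha)\,(|\alpha|-u)_+\ \text{ for }\alpha\in\,]-1,1]\,,\qquad Y_u(\alpha+2)=Y_u(\alpha)+2\,.$$
The map $\Phi$ is known to be continuous at bi-Lipschitz profiles on a bounded interval~\cite{BHT09,Wed}.
The next lemma gives an explicit estimate at~$Y_u$, which has both jumps and plateaus.

\begin{lem}\label{lem:stable}
Let $0<u\le1/2$ and $0\le\eta<u/2$.
If a profile $X$ satisfies $|X-Y_u|\le\eta$ on $[\alpha-4,\alpha+4]$, then $|\Phi X(\alpha)-Y_{2u}(\alpha)|\le3\eta$.
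\end{lem}

\begin{proof}
For $|y|<1$, direct inspection shows that $I(y)=\{\beta:|Y_u(\beta)-y|\le1\}$ is an interval with endpoints $Y_u(y)\pm1$.
The function $Y_u(\beta)-\beta$ has period~$2$ and mean~$0$.
So the average of $Y_u$ over $I(y)$ is $Y_u(y)$.

We may assume that $\alpha\in\,]-1,1]$.
Let $y=Y_u(\alpha)$, so that $|y|+2\eta<1$.
Let $I$ be the neighborhood of $\alpha$ for~$X$.
By the hypothesis, each endpoint of $I$ lies between the corresponding endpoints of $I(y-2\eta)$ and $I(y+2\eta)$.
The continuous version of~\eqref{eq:mono} gives
$$Y_u(y-2\eta)-\eta\le\Phi X(\alpha)\le Y_u(y+2\eta)+\eta\,.$$
Since $Y_u$ is $1$-Lipschitz on $]-1,1[$ and $Y_u(y)=Y_{2u}(\alpha)$, the lemma follows.
\end{proof}

\begin{prop}\label{prop:poisson}
Let the initial positions form a Poisson process of sufficiently large intensity~$\rho$.
There is an event of probability at least $\exp(-\rho^{0.521})$, depending only on the agents in an interval of length $O(\log\rho)$, that forces a cut in this interval at time $O(\log\rho)$, whatever the other agents are.
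\end{prop}

\begin{proof}
Let
$$q=\lfloor\rho\rfloor\,,\quad T=\Big\lfloor\frac{2\log\rho}{\log18}\Big\rfloor\,,\quad u=2^{-T}\,,\quad\eta=3^{-T-1}\,,\quad M=4T+4\,.$$
Let $x_1$ be the first positive position and $X(\alpha)=x_{\lceil q\alpha\rceil}$.
Suppose that $|X-Y_u|\le\eta$ on $]-M,M[$.
As $3^t\eta\le2^tu/3$ for $t\le T$, we can apply Lemma~\ref{lem:stable} $T$ times.
We get $|\Phi^TX-Y_1|\le1/3$ on $]-4,4[$.
Hence $|x_q(T)|\le1/3$ and $|x_{q+1}(T)-2|\le1/3$, which is a cut.

We now enforce this hypothesis on $]0,1]$.
Let $n_0=\lceil uq\rceil$ and $m=\lfloor(\eta q/3)^2\rfloor$, and note that $m\to\infty$ with~$\rho$.
Write $q-n_0=n_1+\dots+n_J$ with $1\le n_j\le m$ and $J\le q/m+1$.
Divide $[0,1]$ into consecutive intervals of lengths $1/q,\ n_1/q,\dots,n_J/q$, and a last interval of length at most~$u$.
We require that they contain exactly $n_0,n_1,\dots,n_J$, and $0$ agents.
These independent events have probabilities at least $e^{-2}/n_0!$, $e^{-2}/\sqrt{n_j}$, and $e^{-\rho u}$, respectively.

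For $j\in[J]$, we also require that the $n_j$ agents be within $\sqrt{n_j}/q$ of their equally spaced positions in the interval.
The Dvoretzky-Kiefer-Wolfowitz inequality~\cite{Mas} says that the empirical distribution function of $n$ samples deviates by more than $\lambda/\sqrt n$ with probability at most $2e^{-2\lambda^2}$.
So each of these requirements has conditional probability at least~$1/2$.

Together, our requirements put exactly $q$ agents in $]0,1]$ and give $|X-Y_u|\le(\sqrt m+2)/q\le\eta$ there.
We impose them, alternately reflected, on the $2M$ unit intervals of $[-M,M]$.
The probability $P$ of the resulting event satisfies
$$\log\frac1P=O\big(M(n_0+J)\log\rho\big)=O\Big(\Big(\frac{\rho}{2^T}+\frac{9^T}{\rho}\Big)\log^2\rho\Big)=O(\rho^\gamma\log^2\rho)\,,$$
where $\gamma=\log4.5/\log18<0.521$.
\end{proof}

\begin{thm}
Let $n$ agents start at independent uniform positions in $[0,L]$, where $L\to\infty$, $n/L\to\infty$, and $n\le L(\log L)^{1.9}$.
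With probability tending to~$1$, the HK system freezes into $L^{1-o(1)}$ clusters.
\end{thm}

\begin{proof}
There are at most $L+1$ final clusters.
For the lower bound, consider first a Poisson process of intensity $\rho=n/L$ on $[0,L]$.
There are $\Omega(L/\log\rho)$ disjoint intervals to which Proposition~\ref{prop:poisson} applies.
Their events are independent, and each has probability at least $\exp(-(\log L)^{0.99})$.
By Chernoff's bound, $L^{1-o(1)}$ of them occur, except with probability at most $\exp(-\sqrt L)$.
Conditioning on having exactly $n$ agents multiplies this probability by $O(\sqrt n)$.
Distinct intervals give distinct cuts, and cuts are permanent.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBCN}
A.~Bhattacharyya, M.~Braverman, B.~Chazelle, and H.~L. Nguyen.
On the convergence of the Hegselmann-Krause system.
In \emph{Proc. ITCS 2013}, pages 61--66.

\bibitem{BHT07}
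V.~D. Blondel, J.~M. Hendrickx, and J.~N. Tsitsiklis.
On the 2R conjecture for multi-agent systems.
In \emph{Proc. European Control Conference 2007}, pages 874--881.

\bibitem{BHT09}
V.~D. Blondel, J.~M. Hendrickx, and J.~N. Tsitsiklis.
On Krause's multi-agent consensus model with state-dependent connectivity.
\emph{IEEE Trans. Automat. Control}, 54(11):2586--2597, 2009.

\bibitem{CFN}
B.~Charron-Bost, M.~F\"ugger, and T.~Nowak.
A proof of the convergence of the Hegselmann-Krause dynamics on the circle.
arXiv:1504.05479, 2015.

\bibitem{DEG}
P.~S. Dey, S.~R. Etesami, and A.~S. Gopalan.
The 2R-conjecture for the Hegselmann-Krause model: a proof in expectation and new directions.
arXiv:2508.08299, 2025.

\bibitem{FF}
P.~A. Ferrari and L.~R.~G. Fontes.
Fluctuations of a surface submitted to a random average process.
\emph{Electron. J. Probab.}, 3, 1998.

\bibitem{GPY}
J.~Garnier, G.~Papanicolaou, and T.-W. Yang.
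Consensus convergence with stochastic effects.
arXiv:1508.07313, 2015.

\bibitem{HMW}
P.~Hegarty, A.~Martinsson, and E.~Wedin.
The Hegselmann-Krause dynamics on the circle converge.
arXiv:1410.7330, 2014.

\bibitem{HW}
P.~Hegarty and E.~Wedin.
The Hegselmann-Krause dynamics for equally spaced agents.
arXiv:1406.0819, 2014.

\bibitem{Mas}
P.~Massart.
The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality.
\emph{Ann. Probab.}, 18(3):1269--1283, 1990.

\bibitem{WLEC}
C.~Wang, Q.~Li, W.~E, and B.~Chazelle.
Noisy Hegselmann-Krause systems: phase transition and the 2R-conjecture.
\emph{J. Stat. Phys.}, 166:1209--1225, 2017.

\bibitem{Wed}
E.~Wedin.
A rigorous formulation of and partial results on Lorenz's ``consensus strikes back'' phenomenon for the Hegselmann-Krause model.
arXiv:2107.12906, 2021.

\end{thebibliography}

\end{document}
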